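# Proof legibility and the jump number can be approximated within a polylogarithmic factor in randomized quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pąk proposed to reorder a formal proof so that as few steps as possible fail to use the step just before them. He showed that this task is NP-hard and asked for approximation algorithms. The task contains the jump number problem for arbitrary partial orders. For proofs with $n$ steps we give a randomized algorithm with ratio $(\log n)^{O(\log\log n)}$ in polynomial time. For every fixed $\delta\in(0,1)$ it also achieves ratio $(\log n)^{O(1/\delta)}$ in time $n^{O(\log^\delta n)}$. Conversely, unless NP has randomized quasi-polynomial algorithms, no quasi-polynomial algorithm achieves ratio $(\log n)^{1/2-\delta}$. All three results hold for the jump number.

## 1. Introduction

### 1.1. Motivations

The steps of a natural deduction proof can usually be written in many orders. A reader is helped when a step uses its immediate predecessor, a situation that Mizar marks with the keyword `then`. Pąk [19] therefore considered the problem, called *1st MIL*, of finding a linearization with the fewest maximal sequences of steps linked in this way. He proved NP-completeness through a special case, *Acyclic Hamiltonian Partition* (AHP). He named the approximation of these two problems, and of a variant called *2nd MIL*, as the next task.

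The question matters beyond proof scripts. The optimum of AHP exceeds by one the *jump number* of the underlying partial order, which is the least number of consecutive incomparable pairs in a linear extension [5]. In scheduling, this is the number of setups of a machine that works under precedence constraints.

The grid gadget of [19] shows where the difficulty lies. A grid can be read cheaply by rows or by columns, but a complete row and a complete column cannot be used together. In a general graph there may be many such directions, and the good ones may vary from place to place. An algorithm has to choose among them consistently at every scale. We show that this can be done at a polylogarithmic price in quasi-polynomial time, and that under a standard assumption such a price is necessary.

### 1.2. Related works

The jump number is NP-hard even for orders of height two [3]. Constant ratios are known for special classes. For interval orders the ratio $3/2$ [9, 18] was later improved; see [22]. Soto and Telha [22] recently obtained ratio $3$ for two-dimensional orders, and report $n/\log\log n$ as the best earlier guarantee even for that class. For arbitrary orders there are parameterized and exponential exact algorithms [16, 17]. We know of no published subpolynomial ratio for arbitrary orders, and of no published lower bound on the ratio that grows with $n$.

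Our algorithm uses several known devices:

- A set of reachable vertices is represented by its first element in a random order, as in Cohen [7]. Random pivots in digraphs are also central in Fineman [10].
- The linear program is a partial lift in the style of Sherali and Adams [21]. It is rounded bag by bag, as in [6, 11].
- The size of bags is traded against the depth of their dependencies, as was done for sparsest cut in [4, 8].
- One rounding step is the correlated sampling of [13, 15].

The new point is a description of an optimal solution by upper bounds only. Each part of the description then defines an event that is monotone along chains, so the conditional distributions of a fractional solution change slowly along every chain.

The lower bound starts from the choice of direction in Pąk's grid. Its square root estimate is the one behind Raz's counterexample to strong parallel repetition [20]. Its thickening argument is close in spirit to [2].

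In Section 2 we formulate the problems. Section 3 describes an optimal solution by landmarks. Section 4 gives the algorithm (Theorem 4.5 and Corollary 4.6), and Section 5 gives the lower bound (Theorem 5.4). Section 6 treats 2nd MIL, and Section 7 lists what remains open.

## 2. Proof graphs as partial orders

A proof is modelled by a DAG $G=\langle V,E\rangle$ with a set $E_1\subseteq E$ of *reference arcs*. Let $n=|V|$. A topological sorting $\tau$ splits into maximal sequences of consecutive vertices joined by $E_1$-arcs. We call them the *paths of $\tau$* and denote their number by $\operatorname{cost}(\tau)$.

**1st Method of Improving Legibility (1st MIL)**
INSTANCE: A DAG $G=\langle V,E\rangle$ and a set $E_1\subseteq E$.
TASK: Find a topological sorting of minimum cost, denoted by $\mathrm{opt}$.

AHP is equivalent to the case $E_1=E$ [19, Section 4]. Write $x\le y$ if $y$ is reachable from $x$. Two consecutive vertices of $\tau$ are comparable exactly when an arc joins them. Hence for $E_1=E$ the jump number of $\le$ equals $\mathrm{opt}-1$.

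Let $[x,y]=\{v:x\le v\le y\}$. A set is *convex* if it contains $[x,y]$ whenever it contains $x$ and $y$. A *segment* is an $E_1$-path, possibly with one vertex, whose vertex set is the interval between its ends. Its last vertex is denoted by $\operatorname{top}C$. There are at most $n^2$ segments, and they can be listed in polynomial time. A nonempty convex subset of a segment is a segment.

An *ordered partition* is a partition of $V$ into a sequence of *cells* such that, for $x\le y$, the cell of $x$ does not come after the cell of $y$. Cells are convex. Replacing a cell by an ordered partition of that cell gives an ordered partition again.

The paths of a topological sorting form an ordered partition into segments. Conversely, an ordered partition into $k$ segments, written out cell by cell, is a topological sorting of cost at most $k$.

Throughout, $\log$ has base 2 and $n$ exceeds a suitable constant.

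## 3. Landmarks of an optimal linearization

Fix an integer $b$ with $2\le b\le\lceil\log n\rceil$, and put
$$t=\lceil\log\log n/\log b\rceil,\qquad h=b^t .$$
Thus $\log n\le h\le b\log n$. We shall locate every vertex in an optimal solution by $h$ successive names, of which only a few are remembered at a time.

### 3.1. The bags

The numbers $1,\dots,h$ are called *levels*. Write a level $i$ in base $b$ and add up the corresponding powers of $b$ one at a time, the largest first. Let $M_i$ be the set of partial sums, and let $M_0=\emptyset$. For example, if $b=3$, then $14=9+3+1+1$ and $M_{14}=\{9,12,13,14\}$.

The partial sums obtained by adding the same power form a *run*. The *parent* $i^*$ is obtained from $i$ by replacing its last nonzero digit with zero. For $i<h$ the set $M_i$ has at most $t$ runs, each with fewer than $b$ levels. The levels of a run have a common parent, which is the last level of the previous run, or $0$ for the first run.

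Let $\nu(i)$ be the largest $e$ such that $b^e$ divides $i$. The *bags* are the empty set and the sets
$$B_{i,e}=M_{i-b^e}\cup\{i\},\qquad 0\le e\le\nu(i).$$
Put $B_i=B_{i,0}=M_{i-1}\cup\{i\}$. Note that $B_{i,\nu(i)}=M_i$, that $B_{i,e}$ consists of multiples of $b^e$, and that
$$B_{i,e-1}=B_{i,e}\cup\{i-jb^{e-1}:0<j<b\}\qquad(1\le e\le\nu(i)).\tag{3.1}$$

A *link* is a pair of bags of the form $(M_{i-1},B_i)$ or $(B_{i,e},B_{i,e-1})$. The definitions give two facts, where $\max\emptyset=0$.

- If $l$ belongs to a bag $K$, then $l^*\in K\cup\{0\}$.
- If $(K,K')$ is a link, then $|K'\setminus K|<b$. Every $l\in K'\setminus K$ satisfies $l^*\in K\cup\{0\}$ and $l\le 1+\max K$.

A *tuple* $\beta$ on a set of levels assigns a vertex $\beta_l$ to each of its levels $l<h$, and a segment $\beta_h$ to the level $h$ if that level is present. Let $D(\beta)$ be the set of $x$ such that $x\le\beta_l$ for all these $l$, with $\beta_h$ read as its top. This set is closed downwards. For a link $(K,K')$ and a tuple $\beta$ on $K$, the notation $\gamma\succ\beta$ means that $\gamma$ is a tuple on $K'$ extending $\beta$.

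### 3.2. The landmarks

Fix an ordered partition into $\mathrm{opt}$ segments. Number the segments in order from $0$, using $h$ binary digits. For $0\le l\le h$, the *block* $W_l(x)$ is the union of the segments whose numbers share their first $l$ digits with the number of the segment of $x$. Blocks are convex, $W_0(x)=V$, and $W_h(x)$ is the segment of $x$. The algorithm does not know the blocks.

Give the vertices independent *priorities* $\lambda(v)\in\{0,1,\dots\}$ with $\Pr[\lambda(v)\ge j]=2^{-j}$. Let $N_j(S)$ count the vertices of $S$ with priority at least $j$. Put $J=\lceil\log n\rceil+4$ and $L=\lceil32\ln n\rceil$. We use a formal symbol $\top$ with $[x,\top]=\{v:v\ge x\}$.

The priorities are *good* if none exceeds $J$ and
$$N_j(S)\le\max\{L,\,4N_{j+1}(S)\}$$
for all $0\le j\le J$ and all sets $S=[x,u]\cap W_l(x)$, where $x\in V$, $u\in V\cup\{\top\}$ and $0\le l\le h$.

Some priority exceeds $J$ with probability at most $1/32$. Given $N_j(S)=k>L$, the number $N_{j+1}(S)$ is binomial with mean $k/2$. By Hoeffding's inequality it is below $k/4$ with probability at most $e^{-k/8}\le n^{-4}$. There are at most $n^3$ pairs $(S,j)$, so the priorities are good with probability at least $9/10$.

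In the rest of this section we assume that they are good. For each of the above sets $S$ and $0\le j\le\lambda\le J$ we then have:
$$\text{if no priority in $S$ exceeds $\lambda$, then } N_j(S)\le L\cdot4^{\lambda-j}.\tag{3.2}$$

Put $g_0(x)=\top$. For $0<l<h$, let the *landmark* $g_l(x)$ be the vertex of highest priority in
$$S_l(x)=[x,g_{l^*}(x)]\cap W_l(x),$$
with ties broken by a fixed order of $V$. The set $S_l(x)$ is convex and contains $x$. Let $g_h(x)$ be the segment of $x$. Write $g_K(x)$ for the resulting tuple on a bag $K$. Clearly $x\in D(g_K(x))$.

**Lemma 3.1.** *Let $K$ be a bag. If $x\le y$ and $y\in D(g_K(x))$, then $g_K(y)=g_K(x)$.*

*Proof.* We treat the levels $l\in K$ in increasing order. The vertex $y$ lies between two elements of $W_l(x)$, so $W_l(y)=W_l(x)$. This settles the case $l=h$. For $l<h$ we already know that $g_{l^*}(y)=g_{l^*}(x)$. Hence $g_l(x)\in S_l(y)\subseteq S_l(x)$, which gives $g_l(y)=g_l(x)$. ∎

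Put $H=2bL(J+1)$.

**Lemma 3.2.** *Let $(K,K')$ be a link. Along any chain on which $g_K$ is constant, $g_{K'}$ changes fewer than $H$ times.*

*Proof.* The chain lies in one block of level $\max K$, since the name at that level determines the block. Let $l\in K'\setminus K$. As $l\le1+\max K$, the chain consists of at most two consecutive parts, each inside one block of level $l$. If $l=h$, then $g_l$ is constant on each part.

Let $l<h$. Since $g_{l^*}$ is constant, the sets $S_l(x)$ shrink along each part. So $g_l$ never returns to an earlier value. Its values of priority $j$ all belong to the first of these sets whose highest priority is $j$, and by (3.2) there are at most $L$ of them. Thus $g_l$ changes fewer than $2L(J+1)$ times along the chain. There are fewer than $b$ such levels $l$. ∎

**Lemma 3.3.** *From $G$, $E_1$ and the priorities one can compute, in time $n^{O(b)}$, a list of tuples that contains $g_K(x)$ for every bag $K$ and every vertex $x$, and is closed under restriction to bags.*

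*Proof.* Fix $x$ and $i<h$. Let $\lambda_r$ be the priority of the landmark of $x$ at the last level of the $r$th run of $M_i$, and let $\lambda_0=J$.

Let $l^*$ be the parent of the $r$th run and let $u=g_{l^*}(x)$. No priority in $[x,u]$ exceeds $\lambda_{r-1}$. This is clear for $u=\top$, and otherwise it follows from $[x,u]\subseteq S_{l^*}(x)$. Within the run, $S_l(x)$ shrinks as $l$ grows. Hence all landmarks of the run lie in
$$\{v\in[x,u]:\lambda(v)\ge\lambda_r\}.$$
By (3.2) this set has at most $L\cdot4^{\lambda_{r-1}-\lambda_r}$ elements.

We try every sequence $J\ge\lambda_1\ge\lambda_2\ge\cdots\ge0$ and choose the landmarks run by run from these sets. A branch is abandoned if the set exceeds the stated size. The exponents telescope, so we obtain at most
$$(J+1)^tL^{bt}4^{bJ}=n^{O(b)}$$
tuples on $M_i$, and $g_{M_i}(x)$ is among them.

Extend each of these tuples to $B_{i+1}$ in all of the at most $n^2$ ways. Do this for all $x$ and $i$, and add all restrictions to bags. This suffices, because every bag lies in some $B_{i+1}$. ∎

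The enumeration takes time $n^{O(b)}$ whether or not the priorities are good. Let $N=n^{O(b)}$ be the length of the list.

## 4. The approximation of the 1st MIL problem

### 4.1. The linear program

For every listed tuple $\beta$ on a bag $K$ and every vertex $x$ we introduce a variable $p_\beta(x)\ge0$. It stands for the event $g_K(x)=\beta$. For unlisted tuples we put $p_\beta=0$. A segment $C$ is identified with a tuple on $M_h=\{h\}$. The first constraints are:

- **(L1)** $p_\emptyset(x)=1$; $\ p_\beta(x)=0$ for $x\notin D(\beta)$; $\ p_C(x)=0$ for $x\notin C$.
- **(L2)** $p_\beta(x)\le p_\beta(y)$ whenever $x\le y\in D(\beta)$.

For every link $(K,K')$ and every listed $\beta$ on $K$ there are further variables $\Phi(x)$. They depend on the link and on $\beta$, which we omit from the notation. We require:

- **(L3)** $p_\beta(x)=\sum_{\gamma\succ\beta}p_\gamma(x)$.
- **(L4)** $0\le\Phi(x)\le Hp_\beta(x)$, and for $x\le y\in D(\beta)$,
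$$\sum_{\gamma\succ\beta,\ y\in D(\gamma)}\bigl(p_\gamma(y)-p_\gamma(x)\bigr)\le\Phi(y)-\Phi(x).$$

We minimize $\mathrm{val}=\sum_Cp_C(\operatorname{top}C)$. The program can be solved in time $n^{O(b)}$.

**Lemma 4.1.** *If the priorities are good, the program has a solution with $\mathrm{val}=\mathrm{opt}$.*

*Proof.* Let $p_\beta$ be the indicator of $F=\{x:g_K(x)=\beta\}$. Then (L1)–(L3) follow from Lemmas 3.1 and 3.3, and $\mathrm{val}=\mathrm{opt}$.

Put $\Phi=0$ outside $F$. For $x\in F$, let $\Phi(x)$ be one plus the largest number of changes of $g_{K'}$ along a chain in $F$ that ends in $x$. Lemma 3.2 gives $\Phi\le Hp_\beta$.

By Lemma 3.1, the sum in (L4) is $1$ if $y\in F$ and $g_{K'}(x)\ne g_{K'}(y)$, and is $0$ otherwise. If $x\notin F$, the inequality is immediate. If $x\in F$, then $y\in F$, and we obtain it by appending $y$ to a best chain for $x$. ∎

From now on $p,\Phi$ is an arbitrary feasible solution. Following the links from the empty bag, (L1) and (L3) show that for every $x$ and every bag, the numbers $p_\beta(x)$ form a probability distribution. Put
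$$\varepsilon=\frac1{nN},\qquad\eta=\frac1{2h},\qquad\Lambda=4hH\bigl(\lceil\log(1/\varepsilon)\rceil+1\bigr).$$
Then $(1+\eta)^h\le2$ and $(1-\eta)^{-h}\le2$. Since $b\le\lceil\log n\rceil$, we have $h\Lambda=(\log n)^{O(1)}$.

**Lemma 4.2.** *Let $(K,K')$ be a link and $\beta$ a tuple on $K$. The set $\{x:p_\beta(x)\ge\varepsilon\}$ has an efficiently computable ordered partition into at most $\Lambda$ classes with the following properties.*

*(a) If $x\le y$ lie in one class, then*
$$\sum_{\gamma\succ\beta,\ y\in D(\gamma)}p_\gamma(x)\ge(1-\eta)\,p_\beta(y)\ge(1-\eta)\,p_\beta(x).$$

*(b) If $X$ is a chain inside one class, then*
$$\sum_{\gamma\succ\beta}\ \max_{x\in X}\frac{p_\gamma(x)}{p_\beta(x)}\le1+\eta.$$

*Proof.* Let $a(x)=\lfloor\log p_\beta(x)\rfloor$. Classify $x$ by the pair
$$\Bigl(a(x),\ \bigl\lfloor\Phi(x)/(\eta2^{a(x)})\bigr\rfloor\Bigr),$$
and order the pairs lexicographically. By (L2) and (L4), both $p_\beta$ and $\Phi$ are monotone on $D(\beta)$, so this is an ordered partition. Since $\Phi(x)<2H\cdot2^{a(x)}$, it has at most $\Lambda$ classes. For $x\le y$ in one class,
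$$\Phi(y)-\Phi(x)\le\eta\,p_\beta(x).\tag{4.1}$$

By (L1) and (L3), the terms $p_\gamma(y)$ in (L4) add up to $p_\beta(y)$. Together with (4.1) and (L2), this gives (a).

For (b), let $X$ be $x_1<\dots<x_k$. We have
$$\max_jp_\gamma(x_j)\le p_\gamma(x_1)+\sum_{j<k}\max\{0,\,p_\gamma(x_{j+1})-p_\gamma(x_j)\}.$$
The difference on the right is nonnegative if $x_{j+1}\in D(\gamma)$, and nonpositive otherwise. Sum over $\gamma$ and apply (L4). The result is at most
$$p_\beta(x_1)+\Phi(x_k)-\Phi(x_1)\le(1+\eta)\,p_\beta(x_1).$$
Every denominator in (b) is at least $p_\beta(x_1)$. ∎

### 4.2. Joining the bags

Let $\sigma$ be a tuple on all $h$ levels. Define
$$q_\sigma(x)=\prod_{i=1}^h\frac{p_{\sigma|B_i}(x)}{p_{\sigma|M_{i-1}}(x)}$$
if all the numerators are at least $\varepsilon$, and $q_\sigma(x)=0$ otherwise. Up to a factor 2, this will bound the probability that the rounding gives $x$ the names $\sigma$. The number of cells will be governed by
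$$Q=\sum_\sigma\max_xq_\sigma(x).$$

**Lemma 4.3.** $Q\le(2h\Lambda)^t\cdot\mathrm{val}$.

*Proof.* Suppose that $q_\sigma(x)>0$. Then $p_{\sigma|K}(x)\ge\varepsilon$ for every bag $K$. Shift the denominators by one level and use $B_{i,0}=B_i$ and $B_{i,\nu(i)}=M_i$. This gives
$$q_\sigma(x)=p_{\sigma_h}(x)\prod_{e=1}^t\ \prod_{i\in A_e}\frac{p_{\sigma|B_{i,e-1}}(x)}{p_{\sigma|B_{i,e}}(x)},\tag{4.2}$$
where $A_e$ is the set of levels divisible by $b^e$.

We define functions $q^e_\sigma$ for tuples $\sigma$ on $A_e$, starting from $q^t_C=p_C$. Given $\sigma$ on $A_e$ with $e\ge1$, put $\beta_i=\sigma|B_{i,e}$ for $i\in A_e$. By (3.1), an extension $\sigma'$ of $\sigma$ to $A_{e-1}$ amounts to a free choice of one $\gamma_i\succ\beta_i$ for each link $(B_{i,e},B_{i,e-1})$. Let
$$q^{e-1}_{\sigma'}(x)=q^e_\sigma(x)\prod_{i\in A_e}\frac{p_{\gamma_i}(x)}{p_{\beta_i}(x)}$$
if all $p_{\beta_i}(x)\ge\varepsilon$, and let it be $0$ otherwise. By (4.2), $q_\sigma\le q^0_\sigma$ for tuples on all levels.

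Fix $\sigma$ on $A_e$. The functions $q^{e-1}_{\sigma'}$ vanish outside the chain of those $x\in\sigma_h$ for which all $p_{\beta_i}(x)\ge\varepsilon$. Along this chain, the class of $x$ for each $\beta_i$ changes fewer than $\Lambda$ times. So the chain splits into at most $h\Lambda$ pieces on which all these classes are constant. For one piece $X$, Lemma 4.2(b) gives
$$\sum_{\sigma'}\max_{x\in X}q^{e-1}_{\sigma'}(x)\le(1+\eta)^h\max_xq^e_\sigma(x)\le2\max_xq^e_\sigma(x).$$

Thus the sum of maxima grows by a factor of at most $2h\Lambda$ when we pass from $e$ to $e-1$. For $e=t$ it equals $\mathrm{val}$, by (L1) and (L2). ∎

### 4.3. A linearization determined by a fractional solution

The rounding refines an ordered partition in stages $i=1,\dots,h$. Each cell is either a *discarded* singleton or *active*. Before stage $i$, an active cell carries a tuple $\beta$ on $M_{i-1}$ such that $p_\beta(x)\ge\varepsilon$ for all its vertices. Initially $V$ is the only cell, and it carries the empty tuple.

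Stage $i$ treats each active cell as follows. It uses the link $(M_{i-1},B_i)$ and fresh randomness.

1. Split the cell according to the classes of Lemma 4.2.
2. Order $V$ uniformly at random. Let $y(x)$ be the first vertex $y\ge x$ in the class of $x$; it need not belong to the cell. Split each part according to $y(x)$, and arrange the new parts in the random order of these vertices.
3. For a part with common vertex $y$, repeat the following round until the part is empty. Draw $\gamma\succ\beta$ with probability $p_\gamma(y)/p_\beta(y)$, and draw $\theta$ uniformly from $(0,1]$. The remaining vertices $x$ with $p_\gamma(x)\ge\theta p_\gamma(y)$ *receive* $\gamma$. If there are any, they form a new cell, placed directly after the vertices that still remain.
4. In each new cell, discard the vertices with $p_\gamma(x)<\varepsilon$. Place them first, as singletons in topological order. The rest, if nonempty, is active and carries $\gamma|M_i$.

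Every step preserves an ordered partition. In Step 2, a larger vertex has fewer candidates for $y$. In Steps 3 and 4, the part lies below $y\in D(\gamma)$, so $p_\gamma$ is monotone on it.

After stage $h$, an active cell carries a segment $C$, and by (L1) it is contained in $C$. It is convex, so it is a segment. Hence the outcome is always an ordered partition into segments.

**Lemma 4.4.** *The rounding takes expected time $n^{O(b)}$, and the expected number of final cells is at most*
$$2+2\bigl(1+h\Lambda(2+\ln n)\bigr)Q.$$

*Proof.* *Step 1: one vertex in one stage.* Condition on the earlier stages. Let $x$ lie in an active cell with tuple $\beta$, and fix also the random order, so that $y=y(x)$ is determined.

If $x$ still remains, a round gives it $\gamma$ with probability $p_\gamma(x)/p_\beta(y)$ when $y\in D(\gamma)$, and with probability $0$ otherwise. By Lemma 4.2(a) these probabilities add up to at least $1-\eta$. This bounds the running time. It also shows that $x$ eventually receives $\gamma$ with probability at most
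$$\rho_\gamma(x)=\frac{p_\gamma(x)}{(1-\eta)\,p_\beta(x)},\tag{4.3}$$
whatever the random order is.

By induction on $i$ and (L3), the unconditional probability that $x$ receives $\gamma$ in stage $i$ is at most $(1-\eta)^{-i}p_\gamma(x)\le2p_\gamma(x)$. So the expected number of discarded vertices is at most $2\varepsilon nN=2$.

*Step 2: two vertices in one stage.* Let $w<x$ lie in the same active cell with tuple $\beta$, and let $p_\gamma(x)\ge\varepsilon$. Let $Z(x)$ count the vertices $y\ge x$ in the class of $x$. Put
$$\Delta_\beta(w,x)=\begin{cases}1&\text{if the classes of $w$ and $x$ differ,}\\ \ln\bigl(Z(w)/Z(x)\bigr)&\text{otherwise,}\end{cases}$$
$$\Delta'_\gamma(w,x)=\begin{cases}1&\text{if }p_\gamma(w)<\varepsilon,\\ \ln\bigl(p_\gamma(x)/p_\gamma(w)\bigr)&\text{otherwise.}\end{cases}$$
We claim that, conditionally on the earlier stages,
$$\Pr[x\text{ receives }\gamma\text{ and is separated from }w]\le\rho_\gamma(x)\bigl(\Delta_\beta(w,x)+\Delta'_\gamma(w,x)\bigr).\tag{4.4}$$

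If either term is given by its first case, this follows from (4.3). Otherwise a separation can occur only in Step 2 or Step 3 of the rounding.

The random order gives $y(w)\ne y(x)$ with probability $1-Z(x)/Z(w)\le\Delta_\beta(w,x)$. Since (4.3) holds for every order, this accounts for the first term.

Suppose that $y(w)=y(x)$. Then $w$ cannot leave the part before $x$. Given that $x$ receives $\gamma$, the threshold $\theta p_\gamma(y)$ of that round is uniform in $(0,p_\gamma(x)]$. So $w$ stays behind with probability $1-p_\gamma(w)/p_\gamma(x)\le\Delta'_\gamma(w,x)$. This proves (4.4).

Now let $(w,x)$ range over consecutive vertices of a segment $C$, and count undefined terms as zero. The vertices of $C$ with $p_\beta\ge\varepsilon$ form a subpath, and the same holds for $p_\gamma$. The terms $\Delta_\beta$ telescope inside each class, so their sum is at most $\Lambda(1+\ln n)$. The terms $\Delta'_\gamma$ add up to at most $1+\ln(1/\varepsilon)\le\Lambda$.

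*Step 3: the active cells.* We count the final active cells by their least vertices. Fix a tuple $\sigma$ on all levels, let $C=\sigma_h$, and let $x\in C$. Consider the event that $x$ receives $\sigma|B_i$ in every stage $i$, is never discarded, and is least in its final cell.

If $x$ is the first vertex of $C$, then (4.3) bounds the probability of this event by $2q_\sigma(x)$. Otherwise $x$ is separated in some stage from its predecessor $w$ on $C$. Use (4.4) in that stage and (4.3) in the others. The probability is then at most
$$2q_\sigma(x)\sum_{i=1}^h\bigl(\Delta_{\sigma|M_{i-1}}(w,x)+\Delta'_{\sigma|B_i}(w,x)\bigr).$$
By Step 2, the sum over all $x\in C$ is at most $2\bigl(1+h\Lambda(2+\ln n)\bigr)\max_xq_\sigma(x)$. Summing over $\sigma$ completes the proof. ∎

**Theorem 4.5.** *For every integer $b$ with $2\le b\le\lceil\log n\rceil$, there is a randomized algorithm for 1st MIL that runs in time $n^{O(b)}$ and always returns a topological sorting. With probability at least $2/3$, its cost is at most*
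$$(\log n)^{O(\lceil\log\log n/\log b\rceil)}\cdot\mathrm{opt}.$$
*The implied constants are absolute.*

*Proof.* Draw the priorities, compute the list, solve the program and round an optimal solution. Return an arbitrary topological sorting if the program is infeasible, or if the running time exceeds ten times the bound on its expectation.

With probability at least $9/10$ the priorities are good. In that case Lemmas 4.1, 4.3 and 4.4 bound the expected number of cells by $(\log n)^{O(t)}\cdot\mathrm{opt}$. By Markov's inequality, this bound is exceeded tenfold with probability at most $1/10$. The same holds for the time limit. The total probability of failure is at most $3/10$. ∎

**Corollary 4.6.** *Each of 1st MIL, AHP and the jump number problem has a randomized approximation algorithm*

1. *with ratio $(\log n)^{O(\log\log n)}$ in polynomial time;*
2. *with ratio $(\log n)^{O(1/\delta)}$ in time $n^{O(\log^\delta n)}$, for every fixed $\delta\in(0,1)$.*

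*Proof.* Take $b=2$ and $b=\lceil\log^\delta n\rceil$, respectively. If the jump number is $0$, the order is a chain and there is nothing to do. Otherwise $\mathrm{opt}$ is at most twice the jump number, so the ratio at most doubles. ∎

## 5. The inapproximability of the AHP problem

The notation of this section is independent of Sections 3 and 4. We use the PCP theorem in the following form [1, 12].

*There is a constant $\alpha\in(0,1)$ for which the following task is NP-hard. Given a CNF formula with $m$ clauses, each on three distinct variables, distinguish the case that it is satisfiable from the case that every assignment falsifies at least $\alpha m$ clauses.*

We call formulas of the second kind *far*. Truth values are written as $\pm1$. Fix a formula and an integer $R\ge3$.

We build a gadget in which a direction of reading is a truth assignment, and take a product of $d=\Theta(R)$ copies. With a satisfying assignment, paths end at a rate of $O(\sqrt d/R)$. For a far formula, each copy forces a loss of order $1/R$, and these losses accumulate to a constant.

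### 5.1. The gadget

For an integer $k$ put $w(k)=\max\{0,R-|k|\}^2$. Let $W=\sum_kw(k)=(2R^3+R)/3$ and $\mu(k)=w(k)/W$.

A *state* is a triple $\xi=(u,I,z)$, where:

- $u$ is a clause;
- $I$ is a set of variables of $u$, called *active*;
- $z$ is an integer vector indexed by all variables, supported in $I$, with all $|z_v|<R$.

The weight of the state is $\mu(\xi)=\prod_{v\in I}\mu(z_v)$. The states with given $u$ and $I$ form a *face*, which has total weight $1$.

A *direction* at $\xi$ is a vector $a$ with entries $\pm1$ on $I$ and $0$ elsewhere. If $|I|=3$, we require that $a$ satisfy $u$. A state $(u',I',z')$ is a *neighbour* of $\xi$ if $z'=z$, or if $z'=z\pm e_v$ for some $v\in I$, where $e_v$ is a unit vector.

Let $Y$ be a finite set of pairs $(\xi,s)$ with $s\in\mathbb Z$, each equipped with a direction at $\xi$. A pair has the weight of its state. A *step* from $(\xi,s)\in Y$, with direction $a$, to a neighbour $\xi'$ leads to the pair
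$$\bigl(\xi',\ s+a\cdot(z'-z)\bigr).$$
Let $Y^+\supseteq Y$ be the set of all pairs reached by one step. We call $Y$ *coherent* if, whenever a step leads to a pair of $Y$, the two directions agree on $I\cap I'$.

**Lemma 5.1.** *If the formula is far and $Y$ is coherent, then*
$$\mu(Y^+)\ge\Bigl(1+\frac{\alpha}{3072R}\Bigr)\mu(Y).$$

*Proof.* *Step 1: offsets.* The *offset* of $(\xi,s)\in Y$ with direction $a$ is $s-a\cdot z$. Let $Y_c$ consist of the pairs with offset $c$. A step from $Y_c$ leads to $(\xi',c+a\cdot z')$, where $z'$ is supported in $I\cap I'$. If this pair lies in $Y$, then by coherence it lies in $Y_c$.

Let $\partial_c$ be the set of states $\xi=(u,I,z)$ such that $(\xi,c+a\cdot z)\in Y^+\setminus Y$ for some sign vector $a$ on $I$. There are at most 8 such vectors, so
$$\sum_c\mu(\partial_c)\le8\,\mu(Y^+\setminus Y).\tag{5.1}$$
Starting in $Y_c$, we can follow by steps any walk through neighbours that avoids $\partial_c$, and we stay in $Y_c$. By (5.1) it suffices to show, for every $c$, that
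$$\mu(Y_c)\le(384R/\alpha)\,\mu(\partial_c).\tag{5.2}$$

*Step 2: descents.* Fix an order of the variables of a clause $u$. The *descent* of a state $(u,I,z)$ brings its first active variable to $0$ by unit changes, makes that variable inactive, and continues with the next one. It ends in $o_u=(u,\emptyset,0)$. Both a descent and its reverse are walks through neighbours.

Fix a face and an order. The states of the face whose descent visits a given state $\xi'$ have total weight at most $2R\,\mu(\xi')$. This is clear for $\xi'=o_u$. Otherwise let $v$ be the first active variable of $\xi'$. These states agree with $\xi'$ on its other active variables. Their value at $v$ is one of fewer than $2R$ numbers, each of weight at most $\mu(z'_v)$. Summation over their remaining coordinates contributes a factor $1$.

*Step 3: proof of (5.2).* Each state occurs in at most 8 pairs of $Y_c$, and each clause has 8 faces. We distinguish two cases.

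1. *No pair $(o_u,c)$ belongs to $Y$.* Fix one order for each clause. The descent of every state occurring in $Y_c$ must meet $\partial_c$. Step 2 gives $\mu(Y_c)\le8\cdot8\cdot2R\,\mu(\partial_c)$, which implies (5.2).

2. *Some pair $(o_{u_0},c)$ belongs to $Y$.* For a variable $v$, all pairs $((u,\{v\},0),c)$ that lie in $Y$ have the same direction at $v$, by coherence. Call this value $A(v)$, and choose it arbitrarily if there is no such pair.

   Let $u$ be a clause falsified by $A$. Fix three orders of its variables, with a different last variable in each. Let $\xi$ be a state of $u$ with three active variables. We claim that one of its three descents meets $\partial_c$.

   Suppose not. Step from $o_{u_0}$ to $o_u$ and follow a reversed descent. We reach a pair $(\xi,s)\in Y_c$ with some direction $a$. From there follow the descent in which $v$ is last. The variable $v$ stays active until we reach $((u,\{v\},0),c)$, so $a_v=A(v)$. This holds for all three variables. Since $a$ satisfies $u$ and $A$ does not, we have a contradiction.

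   By Step 2, the states of $u$ in $\partial_c$ therefore have weight at least $1/(6R)$. Hence $\mu(\partial_c)\ge\alpha m/(6R)$. Since $\mu(Y_c)\le64m$, we obtain (5.2). ∎

### 5.2. The DAG

Put $d=\lceil3072R/\alpha\rceil$. A *position* $x$ is a sequence of $d$ states. Let $z(x)$ be the concatenation of their vectors, $I(x)$ the set of all active coordinates, and $\mu(x)$ the product of their weights. A direction at $x$ is a concatenation of directions at its states. We write $x+2a$ for the position with the same clauses and active sets and with vector $z(x)+2a$, if it exists.

A *site* is a pair $(x,s)$ with *time* $s\in\{1,\dots,d^2\}$. Its weight is $\mu(x)$. Let $S$ be the number of sites and let $\Omega=8SW^{3d}$. The site $(x,s)$ contains the vertices $(x,s,i)$ for $1\le i\le\Omega\mu(x)$. This bound is an integer, and it is at least $8S$.

There are two kinds of arcs, present whenever both ends exist.

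- *Moves:* $(x,s,i)\to(x+2a,\ s+2|I(x)|,\ i)$, where $I(x)\ne\emptyset$ and $a$ is a direction at $x$.
- *Order arcs:* $(x,s,i)\to(y,s',i')$, where $s'-s>\|z(y)-z(x)\|_1$.

Time increases along every arc, so the graph is a DAG. We put $E_1=E$. The number of vertices satisfies $8S^2\le n\le(mR)^{O(R)}$, and the graph can be built in time polynomial in $n$.

**Lemma 5.2.** *If the formula is satisfiable, then $\mathrm{opt}=O(n/\sqrt R)$.*

*Proof.* Let $A$ be a satisfying assignment, repeated $d$ times. Its restriction to $I(x)$ is a direction at $x$. The moves in these directions partition the vertices into paths.

The function $s-A\cdot z(x)$ is constant on each of these paths and strictly increases along every other arc. Arranging the paths by its value gives a topological sorting. It remains to count the last vertices of the paths.

Vertices with $I(x)=\emptyset$ form a fraction $8^{-d}$ of all vertices. Those with $s>d^2-6d$ form a fraction $6/d$. Any other last vertex has $i>\Omega\mu(x+2a)$, where $a$ is the restriction of $A$ and a nonexistent position has weight $0$.

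For fixed clauses, active sets and time, the fraction of vertices of this third kind is a total variation distance. It is the distance between a product of at most $3d$ copies of $\mu$ and its translate by $\pm2$ in each coordinate. Since $\sqrt w$ is 1-Lipschitz,
$$\sum_k\sqrt{\mu(k)\mu(k+2)}=1-\frac1{2W}\sum_k\bigl(\sqrt{w(k)}-\sqrt{w(k+2)}\bigr)^2\ge1-\frac{4(2R+1)}{2W}\ge1-\frac9{R^2}.$$
The affinity $\sum\sqrt{PP'}$ of two distributions is multiplicative under products. By the Cauchy–Schwarz inequality, distributions with affinity $\rho$ have total variation distance at most $\sqrt{1-\rho^2}$. So the fraction is at most
$$\sqrt{1-(1-9/R^2)^{6d}}\le\sqrt{54d}/R=O(1/\sqrt R).\qquad∎$$

### 5.3. Coherent sets determined by a linearization

**Lemma 5.3.** *If the formula is far, then $\mathrm{opt}\ge n/8$.*

*Proof.* Fix a topological sorting $\tau$. Call a vertex *straight* if moves join it to both its predecessor and its successor in $\tau$.

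*Step 1: one straight vertex.* Let $p=(x,s,i)$ be straight, and let $k=|I(x)|$. Let its incoming and outgoing moves have directions $a$ and $a'$.

If $a\ne a'$, then $\|2a+2a'\|_1\le4k-4$. A vertex of the site $(x-2a,\ s-2k+1)$ then has an order arc from the predecessor of $p$ and an order arc to the successor of $p$. It differs from $p$, which is impossible. So $a=a'$, and we call $a$ the direction of $p$.

A position $y$ is *near* $p$ if $z(y)-z(x)$ is supported in $I(x)$ and has entries in $[-2,2]$. For such $y$ put
$$\ell_p(y)=s+a\cdot(z(y)-z(x)).$$
This number lies in $[s-2k,s+2k]$, so it is a valid time. Moreover,
$$\|z(x)\pm2a-z(y)\|_1=2k\mp a\cdot(z(y)-z(x)).$$
Let $q$ be a vertex of a site $(y,s')$. If $s'<\ell_p(y)$, there is an order arc from $q$ to the successor of $p$. If $s'>\ell_p(y)$, there is one from the predecessor of $p$ to $q$. Hence
$$s'<\ell_p(y)\Rightarrow\tau(q)\le\tau(p),\qquad s'>\ell_p(y)\Rightarrow\tau(q)\ge\tau(p).\tag{5.3}$$

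*Step 2: thickening.* For $0\le j\le d$, let $\mathcal Y_j$ consist of the sites $(y,\ell_p(y))$ such that:

- $p$ is a straight vertex, with position $x$;
- each of the first $j$ states of $y$ is a neighbour of the corresponding state of $x$;
- the other states of $y$ equal those of $x$.

We call $p$ a *witness* of the site. The set $\mathcal Y_0$ consists of the sites that contain straight vertices. We claim that
$$\mu(\mathcal Y_j)\ge(1+1/d)\,\mu(\mathcal Y_{j-1})\qquad(1\le j\le d).\tag{5.4}$$

Fix all states except the $j$th. The corresponding sites of $\mathcal Y_{j-1}$ form a set $Y$ of pairs $(\xi,s)$. Choose a witness for each pair. Its $j$th state is $\xi$, so the $j$th part of its direction is a direction at $\xi$. Equip the pair with this direction. A step from the pair leads to a site of $\mathcal Y_j$ with the same witness. So (5.4) follows from Lemma 5.1, by summing over the fixed states, once we show that $Y$ is coherent.

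Suppose that a step leads from a pair with witness $p$ to a pair of $Y$ with witness $p'$. Let $(y,s')$ be the site reached, so that $\ell_p(y)=\ell_{p'}(y)=s'$. Suppose that the two directions disagree at a coordinate of the $j$th state that is active in both.

Change that coordinate of $y$ by $+1$ and by $-1$. Both positions exist, because the two moves at $p'$ change the same value by $\pm2$. Both positions are near $p$ and near $p'$. At one of them $\ell_{p'}<s'<\ell_p$, and at the other $\ell_p<s'<\ell_{p'}$. By (5.3) we get both $\tau(p')\le\tau(p)$ and $\tau(p)\le\tau(p')$. Hence $p=p'$, although their directions differ. This proves coherence.

*Step 3: counting.* By (5.4), $\mu(\mathcal Y_d)\ge2\mu(\mathcal Y_0)$. The number of vertices in a site is proportional to its weight, so at most $n/2$ vertices are straight. Each other vertex is an end of a path of $\tau$, or is joined by an order arc to a vertex next to it in $\tau$.

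For each ordered pair of sites, at most one order arc joins consecutive vertices of $\tau$. Indeed, if $p\to q$ and $p'\to q'$ were two such arcs, appearing in this order, the arc $p'\to q$ would point backwards. Therefore
$$n/2\le2\operatorname{cost}(\tau)+2S^2\le2\operatorname{cost}(\tau)+n/4.\qquad∎$$

**Theorem 5.4.** *Let $0<\delta<1/2$, and assume that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}\bigl(2^{(\log n)^{O(1)}}\bigr)$. Then no randomized quasi-polynomial algorithm approximates AHP, 1st MIL or the jump number within $(\log n)^{1/2-\delta}$.*

*Proof.* Take $R=\lceil(\log m)^{1/\delta}\rceil$. Then $\log n=O(R\log m)=O(R^{1+\delta})$. So $n$ is quasi-polynomial in $m$, and $(\log n)^{1/2-\delta}=o(\sqrt R)$.

For a satisfiable formula, by Lemma 5.2, such an algorithm would find a sorting of cost $o(n)$. For a far formula, every sorting has cost at least $n/8$ by Lemma 5.3. This would distinguish the two cases in randomized quasi-polynomial time. The cost and the number of jumps differ by one, so the argument applies to the jump number as well. ∎

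## 6. The second method of improving legibility

The problem 2nd MIL of [19] asks for a topological sorting with the fewest $E_1$-arcs between different paths. In [19] its NP-completeness is proved together with that of 1st MIL. Its approximation is much simpler, because it reduces directly to a known problem.

In *symmetric directed multicut* we are given a digraph with arc costs and $k$ pairs of vertices. We must delete arcs of least total cost so that no pair lies in one strongly connected component. This problem has a polynomial-time $O(\log^2k)$-approximation [14].

**Theorem 6.1.** *2nd MIL has a polynomial-time $O(\log^2n)$-approximation.*

*Proof.* Give the arcs of $G$ a prohibitive cost, and add the reverse of each $E_1$-arc at cost $1$. Take all pairs of vertices that lie in no common segment.

Given a topological sorting, delete the reverses of the $E_1$-arcs between different paths. The strongly connected components are then the paths. This is a multicut whose cost is the 2nd MIL value of the sorting.

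Conversely, take a multicut that consists of added arcs. The strongly connected components, in topological order, form an ordered partition. Each is a convex chain whose ends lie in a common segment, so it is a segment. In the resulting sorting, an $E_1$-arc between different paths joins different components. Its reverse has therefore been deleted. ∎

## 7. Conclusion

We have given approximation algorithms for AHP, 1st MIL and 2nd MIL, as asked for in [19]. Suppose that NP has no randomized quasi-polynomial algorithms. Then the best ratio achievable in randomized quasi-polynomial time for AHP, 1st MIL and the jump number is $(\log n)^{\Theta(1)}$.

Two gaps remain. In polynomial time we reach $(\log n)^{O(\log\log n)}$, and we do not know whether a polylogarithmic ratio is possible there. The correct exponent of the logarithm is also unknown: the lower bound gives $1/2$, and we have not tried to optimize the upper bound.
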